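# Deep kernel hedging with a free bandwidth: a sharp collapse threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep kernel hedging learns a neural representation and a kernel bandwidth on top of random Fourier features that are drawn once and then frozen. Its convergence theory needs a compact parameter set, whereas its implementation leaves the bandwidth free. We ask how small the bandwidth may be allowed to become. With $N$ training paths, any number $D$ of features and a bandwidth floor $e^{-cN}$, we show that the optimal training value converges almost surely to the smaller of two numbers. One is the value of the true hedging problem. The other is the value attained by an insider who sees the whole path but has a limited information budget. If the first is smaller, the learned hedge is asymptotically optimal. If the second is smaller, it is no better out of sample than not hedging. The exact Gaussian kernel has no such transition. For quadratic hedging with many features and a small ridge parameter $\lambda$, the critical exponent is an explicit multiple of $\lambda ND/m$, where $m$ is the functional dimension of the network. These results follow from a complete description of the joint laws of paths and Fourier phases that training can produce.

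**Keywords:** Hedging, Deep kernel learning, Random Fourier features, Relative entropy, Sharp thresholds.

## 1 Introduction

In an incomplete market, a hedge is chosen to minimize a loss of the terminal hedging error. Since Buehler et al. (2019), this minimization has often been carried out directly on sample paths. Paths are scarce, so the strategy must be kept from exploiting the particular price moves in the sample.

Dupret, Hainaut and Motte (2026), henceforth DHM, do this by penalizing the norm of the hedge in the reproducing kernel Hilbert space (RKHS) of a deep kernel (Wilson et al., 2016). They replace the kernel by $D$ random Fourier features (RFF; Rahimi and Recht, 2007) and prove convergence to the exact problem as $D\to\infty$, for parameters in a compact set. Their implementation normalizes the network output and divides it by a trainable bandwidth $\gamma$, so that the frequencies can stay frozen. They point out that compactness is not enforced. This raises a question: *how much freedom can the bandwidth be given before the trained strategy stops hedging, and what does it do instead?*

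Earlier work gives partial answers. The RFF kernel converges uniformly on sets of diameter $e^{o(D)}$, and not on exponentially large ones (Csörgő and Totik, 1983; Sriperumbudur and Szabó, 2015). A covering argument handles bandwidths $e^{-o(N)}$. Learning bounds such as those of Rudi and Rosasco (2017) keep the kernel fixed. At the other extreme, a sinusoid of unrestricted frequency fits almost any sample (Harman et al., 2015). Overfitting by RFF and by deep kernels has also been studied for Gaussian process likelihoods (Potapczynski et al., 2021; Ober et al., 2021). None of these results locates the breakdown, which occurs at an exponent of order $ND$. Specifically, we:

- characterize all limiting joint laws of paths and Fourier phases, by one entropy inequality for each lattice of integer frequencies (Theorem 3.1);
- compute the limiting training value for every $D$ and every convex loss, and prove a sharp transition from optimal hedging to none (Theorem 3.2);
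- identify the collapsed phase with an insider's hedging problem (Theorem 3.3);
- evaluate the threshold for quadratic hedging and for the network of DHM (Section 4).

Several ideas come from other fields. The transition resembles the threshold effect in nonlinear modulation, which Merhav (2011) related to the random energy model. Entropy constraints on all projections appear in the generalized random energy model (Derrida, 1985) and, in the form closest to ours, for random linear codes (Mosheiff et al., 2020). Independence is built into those models, whereas here it must be extracted from the oscillations of a nonlinear network. The use of concentration to strengthen a weak second-moment bound is due to Frieze (1990).

Section 2 sets up the problem, Section 3 contains the main results and Section 4 treats quadratic hedging. The longer proofs are in the Appendix.

## 2 Deep kernel hedging

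### 2.1 Setting

Trading takes place at dates $t_0<\dots<t_{n-1}$. The features are $X_k=(t_k,Z_k)$, where $Z_k$ lies in a compact box $O\subset\mathbb R^{d-1}$ and $d\ge2$. Let $G_k$ be the gain on one unit of the asset held over period $k$, and $Y$ the liability net of the compounded initial capital. A path is $\xi=((Z_k,G_k)_k,Y)$, with law $P$. For a convex loss $\mathcal L:\mathbb R\to\mathbb R$ bounded from below, the risk of a hedge $\phi$ is
$$\mathcal R(\phi)=\mathbb E\,\mathcal L\Big(Y-\sum_k\phi(X_k)G_k\Big).$$
We write $\mathcal R_N$ for the average over independent paths $\xi^1,\dots,\xi^N$.

The network $\tilde\psi_\omega$, $\omega\in\Omega$, takes values in the unit sphere of $\mathbb R^p$. With $s=1/\gamma$ and $\theta=(s,\omega)\in\mathbb R^M$, put
$$\psi_\theta=s\,\tilde\psi_\omega,\qquad K_\theta(x,x')=e^{-|\psi_\theta(x)-\psi_\theta(x')|^2/2}.$$
The RFF hedges are
$$\phi_{\theta,\beta}(x)=\sqrt{2/D}\,\sum_{j=1}^D\beta_j\cos\big(w_j^\top\psi_\theta(x)+b_j\big),$$
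where the $w_j\sim\mathcal N(0,I_p)$ and $b_j\sim\mathcal U(0,2\pi)$ are independent of each other and of the paths. Given $\lambda>0$ and a bandwidth floor $1/\bar s_N$, the training problem is
$$\mathcal V_{N,D}=\inf_{0\le s\le\bar s_N,\ \omega\in\Omega,\ \beta\in\mathbb R^D}\big\{\mathcal R_N(\phi_{\theta,\beta})+\lambda|\beta|^2\big\}.\tag{2.1}$$
We compare it with three problems that have no floor.

| Value | Objective, minimized over all $s\ge0$, $\omega\in\Omega$ and hedges |
|---|---|
| $\mathcal V_N$ | $\mathcal R_N(\phi)+\lambda\lVert\phi\rVert^2$ in the RKHS of $K_\theta$ |
| $\mathcal P$ | $\mathcal R(\phi)+\lambda\lVert\phi\rVert^2$ in the RKHS of $K_\theta$ |
| $\mathcal P_D$ | $\mathcal R(\phi_{\theta,\beta})+\lambda\lvert\beta\rvert^2$ |

**Assumption 1.** The following conditions are in force throughout.

- **(H1)** The path lies in a compact set $\Xi$, and $(Z_0,\dots,Z_{n-1})$ has a density.
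- **(H2)** $\Omega$ is compact with nonempty interior and lies in a connected open set $\Omega_0$. Each map $(\omega,z)\mapsto\tilde\psi_\omega(t_k,z)$ is real analytic near $\Omega_0\times O$.
- **(H3)** $v^\top\tilde\psi_\omega(t_k,\cdot)$ is nonconstant for all $\omega\in\Omega$, $k$ and $v\ne0$.
- **(H4)** Hedging is useful: $\mathcal P<\mathcal R(0)$.

For $\ell\in\mathbb Z^D$, write $w(\ell)=\sum_j\ell_jw_j$. Almost surely, $w(\cdot)$ maps every linearly independent family of at most $p$ integer vectors to a linearly independent family. We work on this event.

*Near-minimizers* are sequences whose objective is within $o(1)$ of the infimum. Comparison with the zero hedge shows that their norms are eventually at most $\rho$, where $\lambda\rho^2=\sup_\Xi\mathcal L(Y)-\inf\mathcal L+1$.

### 2.2 Two benchmarks

A free bandwidth does no harm to the exact kernel, in line with the results of Ying and Zhou (2007) for regression. Nor does it harm the RFF problem under the true law.

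**Proposition 2.1.** *Almost surely:*

1. *$\mathcal V_N\to\mathcal P$, and near-minimizers satisfy $\mathcal R(\phi_N)+\lambda\|\phi_N\|^2\to\mathcal P$;*
2. *$\mathcal P_D\to\mathcal P$ as $D\to\infty$.*

*Proof.* See Appendix 6.2. ∎

The empirical RFF problem behaves differently. Let
$$F(\xi,a)=\min\Big\{\mathcal L(Y-g):|g|\le a\sum_k|G_k|\Big\}$$
be the loss of a trader with perfect foresight and position limit $a$, and let $F_N(a)$ be its sample average.

**Proposition 2.2 (No floor).** *If $\bar s_N=\infty$, then almost surely, for all $N$ and $D$,*
$$\mathcal V_{N,D}=\min_{a\ge0}\{F_N(a)+\lambda a^2/2\}.$$
*This value does not depend on $D$. It is strictly below $\mathcal V_N$ whenever $\mathcal V_N<\mathcal R_N(0)$.*

*Proof.* The bound $|\phi_{\theta,\beta}|\le\sqrt2|\beta|$ gives "$\ge$". For the converse, fix $\omega$. A nontrivial integer combination of the numbers $w_j^\top\tilde\psi_\omega(X_k^i)$ is a nonconstant analytic function of the states, so it is almost surely nonzero. By Kronecker's theorem, the vector of all $NnD$ phases is therefore dense in the torus as $s$ varies. With $\beta_j=a/\sqrt{2D}$, every array of positions in $[-a,a]$ can be approximated, at penalty $\lambda a^2/2$.

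In the exact RKHS, $|\phi|\le\|\phi\|$, so $\mathcal V_N\ge\min_a\{F_N(a)+\lambda a^2\}$. If $\mathcal V_N<\mathcal R_N(0)$, this minimum is attained at some $a>0$, which gives the strict inequality. ∎

Compactness thus cannot be dropped from Theorem 3.4 of DHM. We now locate the breakdown.

## 3 The collapse threshold

In this section $D$ is fixed and
$$N^{-1}\log\bar s_N\to c\in(0,\infty).$$

### 3.1 Attainable laws of the Fourier phases

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. The phases of a path, and their empirical law jointly with the path, are
$$U_\theta(\xi)=\big(w_j^\top\psi_\theta(X_k)+b_j\big)_{j,k}\in\mathbb T^{Dn},\qquad\nu_{N,\theta}=\frac1N\sum_{i=1}^N\delta_{(\xi^i,U_\theta(\xi^i))}.$$
Let $\mu=P\otimes du$, where $du$ is the uniform probability on $\mathbb T^{Dn}$.

A *pattern* is a product $V=V_0\times\dots\times V_{n-1}$ of subgroups of $\mathbb Z^D$. Choose a basis of each $V_k$, and let $\pi_Vu$ list the combinations $\sum_j\ell_ju_{jk}$ over all dates $k$ and basis vectors $\ell$ of $V_k$. We attach two quantities to $V$. Neither depends on the bases.

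*Information.* For a law $\nu$ on $\Xi\times\mathbb T^{Dn}$, let $H_V(\nu)$ be the relative entropy of the law of $(\xi,\pi_Vu)$ under $\nu$ with respect to its law under $\mu$. For the full pattern we write $H(\nu)$.

*Dimension.* Fix $z_0\in O$ and write $[f]=f-f(z_0)$. Let $\Phi_V(\theta)$ list the functions $[w(\ell)^\top\psi_\theta(t_k,\cdot)]$ over the same pairs $(k,\ell)$. Let $m(V)$ be the maximal rank of the differential of $\Phi_V$ on $(0,\infty)\times\Omega_0$. It counts the parameters that the pattern can see. By (H3), $m(V)\ge1$ for $V\neq0$.

Define the convex, weakly compact set
$$\mathcal M_D(c)=\big\{\nu:\ \nu\text{ has first marginal }P,\ \ H_V(\nu)\le c\,m(V)\text{ for every pattern }V\big\}.$$

**Theorem 3.1 (Limit set).** *Almost surely, both statements hold.*

1. *If $\theta_N=(s_N,\omega_N)$ satisfies $s_N\le\bar s_N$, and if $s_N\to\infty$ and $\nu_{N,\theta_N}\to\nu$ along a subsequence, then $\nu\in\mathcal M_D(c)$.*
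2. *Every $\nu\in\mathcal M_D(c)$ is the limit of $\nu_{N,\theta_N}$ for some $\theta_N\in[\bar s_N/2,\bar s_N]\times\Omega$.*

*Proof.* See Appendix 6.3. ∎

Each phase is a function of the current state alone. On the sample, training can nevertheless make it correlate with future returns, by up to $c$ nats per path for each parameter that it sees.

### 3.2 Limit of the training problem

We have $\mathcal R_N(\phi_{\theta,\beta})=\int L_\beta\,d\nu_{N,\theta}$, where
$$L_\beta(\xi,u)=\mathcal L\Big(Y-\sqrt{2/D}\sum_{j,k}\beta_jG_k\cos u_{jk}\Big).$$
Set
$$\mathcal W_D(c)=\min_{\beta\in\mathbb R^D,\ \nu\in\mathcal M_D(c)}\Big\{\int L_\beta\,d\nu+\lambda|\beta|^2\Big\}.$$

**Theorem 3.2 (Sharp threshold).** *Almost surely,*
$$\mathcal V_{N,D}\longrightarrow\min\{\mathcal P_D,\mathcal W_D(c)\}\qquad(N\to\infty).$$
*Moreover, all near-minimizers $(\hat s_N,\hat\omega_N,\hat\beta_N)$ of (2.1), with hedges $\hat\phi_N$, behave as follows.*

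1. *If $\mathcal P_D<\mathcal W_D(c)$, then $\hat s_N$ stays bounded and $\mathcal R(\hat\phi_N)+\lambda|\hat\beta_N|^2\to\mathcal P_D$.*
2. *If $\mathcal W_D(c)<\mathcal P_D$, then $\hat s_N\to\infty$ and $\liminf\mathcal R(\hat\phi_N)\ge\mathcal R(0)$.*

*If $\mathcal L$ is strictly convex and $\mathcal P_D<\mathcal R(0)$, there is $c_D^\star\in(0,\infty]$ such that case 1 holds for $c<c_D^\star$ and case 2 holds for $c>c_D^\star$. It is finite exactly when $\min_a\{\mathbb EF(\xi,a)+\lambda a^2/2\}<\mathcal P_D$.*

*Proof.* On compact sets of $(\theta,\beta)$, $\mathcal R_N\to\mathcal R$ uniformly. Hence $\limsup\mathcal V_{N,D}\le\mathcal P_D$. Theorem 3.1(2) gives $\limsup\mathcal V_{N,D}\le\mathcal W_D(c)$.

Every subsequence of near-minimizers has a further subsequence along which $\hat\beta_N$ and $\nu_{N,\hat\theta_N}$ converge, and $\hat s_N$ either is bounded or tends to infinity. In the first case the lower limit of the objective is at least $\mathcal P_D$. In the second it is at least $\mathcal W_D(c)$, by Theorem 3.1(1). This proves the limit, case 1, and $\hat s_N\to\infty$ in case 2. In that case (6.1) below gives $\mathcal R(\hat\phi_N)-\int L_{\hat\beta_N}d\mu\to0$, and $\int L_\beta\,d\mu\ge\mathcal R(0)$ by Jensen's inequality.

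For the threshold, note that $\mathcal W_D$ is nonincreasing. It tends to $\mathcal R(0)$ as $c\downarrow0$, because $\mathcal M_D(c)$ shrinks to $\{\mu\}$. It remains to show that it decreases strictly wherever it is below $\mathcal R(0)$.

Let $(\beta,\nu)$ be optimal at such a $c$, so that $\beta\ne0$ and $P(G\ne0)>0$. When $G\ne0$, strict convexity confines the minimizers of $L_\beta(\xi,\cdot)$ to a level set of a nonconstant trigonometric polynomial, which is a null set. Since $\nu\ll\mu$, we get $\int L_\beta\,d\nu>\mathbb E\min_uL_\beta$. Let $\nu_r$ have first marginal $P$ and conditional density proportional to $e^{-rL_\beta(\xi,u)}$. It has finite entropy, and $\int L_\beta\,d\nu_r\to\mathbb E\min_uL_\beta$ as $r\to\infty$. Given $c'>c$, take $r$ large and then $\delta$ small. The law $(1-\delta)\nu+\delta\nu_r$ lies in $\mathcal M_D(c')$ and has a smaller loss.

Finally, the laws $\nu_r$ with $\beta_j=a/\sqrt{2D}$, together with the position bound $\sqrt2|\beta|$, give $\lim_{c\to\infty}\mathcal W_D(c)=\min_a\{\mathbb EF(\xi,a)+\lambda a^2/2\}$. ∎

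**Remark 3.1.** If only the bandwidth is trained, then $m(V)=1$ for all $V\ne0$, and the constraints reduce to $H(\nu)\le c$. For fixed $\beta$, the minimum over $\nu$ is then the distortion-rate function of a mismatched random codebook (see Dembo and Kontoyiannis, 2002).

**Remark 3.2.** Theorem 3.1 does not involve the loss. The limit of the value therefore holds, with the same proof, when an extra scalar is minimized over a compact interval in every problem. Examples are the initial capital and the auxiliary variable of CVaR hedging.

### 3.3 Many features: an insider with an information budget

For $x\in\mathbb R$ and $h\in[-1,1]$, let
$$\Lambda(x)=\log\int_{\mathbb T}e^{x\cos u}du,\qquad I(h)=\sup_x\{xh-\Lambda(x)\}.$$
For a set $A$ of dates, let $m_A$ be the maximal rank of $\theta\mapsto([\psi_\theta(t_k,\cdot)])_{k\in A}$. Let $m$ be its value for the set of all dates.

Consider an insider who holds $ah_k(\xi)$ at date $k$, where $h_k\in[-1,1]$ may depend on the entire path. With budget $\tau>0$, the insider's value is
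$$\mathcal W(\tau)=\min_{a\ge0,\,h}\Big\{\mathbb E\,\mathcal L\Big(Y-a\sum_kh_kG_k\Big)+\frac\lambda2a^2:\ \sum_{k\in A}\mathbb EI(h_k)\le\tau m_A\ \text{ for all }A\Big\}.$$
The minimum exists by weak compactness in $L^2$.

**Theorem 3.3 (Insider limit).** *For all $D$ and $\tau$, $\mathcal W_D(\tau D)\ge\mathcal W(\tau)$. For $D\ge pm$,*
$$\mathcal W_D(\tau D)\le\mathcal W(\tau)+C\big(pm/D+D^{-1/2}\big),$$
*where $C$ is independent of $D$ and $\tau$.*

*Proof.* See Appendix 6.4. ∎

The effective budget is thus $\log\bar s_N/(ND)$. For a fixed kernel, using fewer features acts as a regularizer. Here, using fewer features enlarges the insider's budget.

## 4 Quadratic hedging

Let $\mathcal L(x)=x^2$, and assume that the realized variance $\Sigma=\sum_kG_k^2$ is almost surely positive. For $\kappa>0$, define
$$\varphi(\kappa)=\mathbb E\Big[\frac{Y^2}{1+2\kappa\Sigma}\Big],\qquad\Delta_k=\frac{2\kappa YG_k}{1+2\kappa\Sigma}.$$
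Call $\kappa$ *balanced* if $\sum_{k\in A}\mathbb E\Delta_k^2\le(m_A/m)\sum_k\mathbb E\Delta_k^2$ for all $A$.

**Theorem 4.1 (Critical bandwidth).**

1. *Almost surely, $c_D^\star/D\to\tau^\star:=\inf\{\tau:\mathcal W(\tau)<\mathcal P\}$ as $D\to\infty$.*
2. *For every $\kappa$, $\mathcal W(\lambda\kappa/m)\ge\varphi(\kappa)$. If $\kappa$ is balanced, then $\mathcal W(\lambda\kappa/m)\le\varphi(\kappa)+\lambda\kappa\|Y\|_\infty^2/4$.*
3. *Suppose that the residual risk $\mathcal P^0=\lim_{\lambda\downarrow0}\mathcal P$ is positive, and let $\kappa^\star$ solve $\varphi(\kappa^\star)=\mathcal P^0$. If all $\kappa$ near $\kappa^\star$ are balanced, then $\tau^\star\sim\lambda\kappa^\star/m$ as $\lambda\downarrow0$.*

*Proof.* See Appendix 6.5. ∎

Letting $N\to\infty$, then $D\to\infty$, then $\lambda\to0$, the critical floor $\gamma^\star$ is therefore given by
$$\log\frac1{\gamma^\star}\sim\kappa^\star\,\frac{\lambda ND}{m},\qquad\mathbb E\Big[\frac{Y^2}{1+2\kappa^\star\Sigma}\Big]=\mathcal P^0 .$$

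It remains to compute the dimensions for the network of DHM. It has the form $\tilde\psi_\omega=f_\omega/|f_\omega|$, with
$$f_\omega(t,z)=\mathbf a_0+\sum_{l=1}^p\mathbf a_l\tanh(v_l^\top z+e_lt+e_l'),\qquad\mathbf a_l\in\mathbb R^p,$$
as long as $|f_\omega|$ exceeds a small cutoff. Let $\Omega_0$ be a connected component of the set of weights for which it does so at all dates and states.

**Proposition 4.1.** *Let $p\ge2$. Outside a relatively closed null subset of $\Omega_0$, every compact set $\Omega$ with nonempty interior satisfies (H2) and (H3). Moreover,*
$$m_A=p(d+p+1)\ \text{ if }|A|=1,\qquad m_A=p(d+p+2)\ \text{ if }|A|\ge2 .$$

*Proof.* See Appendix 6.6. ∎

For $p=16$ and $d=3$, the values used by DHM, these numbers are $320$ and $336$. Balance then asks only that no single date carry more than $20/21$ of $\sum_k\mathbb E\Delta_k^2$.

## 5 Conclusion

Frozen Fourier features give a trainable bandwidth a way to encode future returns that the exact kernel does not offer. We computed how much it can encode and showed that the hedge fails abruptly once this becomes cheaper than hedging. Every floor with a subcritical exponent is safe, far beyond the range in which the kernel is uniformly approximated.

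The results concern near-global minimizers of the training objective. They do not say that gradient descent with weight decay reaches the collapsed solutions, so they do not conflict with the experiments of DHM. Assumption 1 also excludes overlapping windows, signature features and a deterministic initial state. These cases, and finite-sample versions of the threshold, remain open.

## 6 Appendix

Norms of functions on $O$ are supremum norms.

### 6.1 Auxiliary lemmas

The first lemma is a classical type of Noetherian argument; compare Denef and van den Dries (1988).

**Lemma 6.1.** *Let $f(\eta,z)$ be vector-valued and real analytic near $\mathcal K\times O$, with $\mathcal K$ compact. Every sequence $f(\eta_i,\cdot)/\|f(\eta_i,\cdot)\|$ with nonzero denominators has a subsequence that converges in $C^2(O)$ to an analytic function.*

*Proof.* We may assume $\eta_i\to\eta_*$. At a point $z_1\in O$, expand $f=\sum_\alpha f_\alpha(\eta)(z-z_1)^\alpha$. The ring of analytic germs at $(\eta_*,z_1)$ is local and Noetherian. The ideal $\mathfrak a$ generated by the components of all $f_\alpha$ is therefore generated by those with $|\alpha|\le r$, for some $r$. The components of $f$ lie in $\mathfrak a$ modulo every power of the maximal ideal, hence in $\mathfrak a$ by Krull's intersection theorem. Thus, for large $i$,
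$$|f(\eta_i,z)|\le C\max_{|\alpha|\le r}|f_\alpha(\eta_i)|$$
on a complex ball around $z_1$. The maximum is nonzero by analytic continuation. After dividing by it, Montel's theorem gives a locally uniformly convergent subsequence. The limit is nonzero, since one of its Taylor coefficients has norm one.

Cover $O$ by finitely many such balls of half the radius. If two overlap in $O$, evaluate at a common point where neither limit vanishes. This shows that the ratio of their normalizing constants has a positive finite limit. As $O$ is connected, one normalization serves for all the balls, and the claim follows. ∎

**Lemma 6.2 (Equidistribution).** *Consider phases $f_k=v_k^\top\tilde\psi_\omega(t_k,\cdot)+v_k'^\top\tilde\psi_{\omega'}(t_k,\cdot)$, with $v_k,v_k'\in\mathbb R^p$ and $\omega,\omega'\in\Omega$. For each bounded measurable $g$,*
$$\sup\Big\{\big|\mathbb E\big[g(\xi)e^{\mathrm i\sum_kf_k(Z_k)}\big]\big|:\ \max_k\|[f_k]\|\ge T\Big\}\longrightarrow0\qquad(T\to\infty).$$

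*Proof.* By (H1), the expectation is an integral against a function in $L^1(O^n)$, which can be approximated by sums of tensor products. It therefore suffices to show $\int_O\chi e^{\mathrm if}\to0$ for bounded $\chi$, along any sequence of phases at one date with $T=\|[f]\|\to\infty$.

By homogeneity in $(v_k,v_k')$ and Lemma 6.1, we may assume that $\hat f=[f]/T$ converges in $C^2$ to a nonconstant analytic function. The gradient of the limit vanishes only on a closed null set. By a further approximation, we may take $\chi$ smooth and supported away from this set and from $\partial O$. Integration by parts then bounds the integral by
$$T^{-1}\int\big|\operatorname{div}(\chi\nabla\hat f/|\nabla\hat f|^2)\big|=O(1/T).\qquad∎$$

Call $g(\xi,u)$ a *test function* if it is bounded, measurable, and Lipschitz in $u$ uniformly in $\xi$. Its Fejér means in $u$ converge to it uniformly. By (H3) and compactness, $\|[v^\top\tilde\psi_\omega(t_k,\cdot)]\|\ge C^{-1}|v|$. Lemma 6.2 therefore gives
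$$\mathbb E\,g(\xi,U_\theta(\xi))\to\int g\,d\mu\quad\text{as }s\to\infty,\text{ uniformly in }\omega\in\Omega.\tag{6.1}$$

**Lemma 6.3 (Counting).** *As $R\to\infty$, the following hold.*

1. *Given $V$ and $\delta>0$, the set $[0,R]\times\Omega$ splits into $O(R^{m(V)})$ cells, on each of which $\pi_VU_\theta(\xi)$ varies by at most $\delta$ for every $\xi$.*
2. *Given finitely many patterns, there are sets $\mathcal G_R\subset[R/2,R]\times\Omega$ with $|\mathcal G_R|\asymp R^M$ and the following property. For each of these patterns $V$ and each fixed $T$, any subset of $\mathcal G_R$ on which $\Phi_V$ has diameter at most $T$ has $O(R^{M-m(V)})$ points.*

*Proof.* Write $\theta=(R\sigma,\omega)$ and $\eta=(\sigma,\omega)$, so that $\Phi_V(\theta)=R\,\Phi_V(\eta)$.

(1) By Lemma 6.1, the normalized differences $\Phi_V(\eta)-\Phi_V(\eta')$ are equicontinuous. Hence there is a finite set $O'\subset O$ on which each difference attains at least half its norm. The map $\eta\mapsto\Phi_V(\eta)|_{O'}$ is analytic, of rank at most $m(V)$.

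We use the following standard fact. The image of a compact box under an analytic map of rank at most $r$ is a compact subanalytic set of dimension at most $r$, and so is covered by $O(\varepsilon^{-r})$ balls of radius $\varepsilon$ (Yomdin and Comte, 2004, Chapter 5). Apply it to finitely many boxes covering $[0,1]\times\Omega$, with $\varepsilon$ of order $\delta/R$. This controls the phases up to their values at $z_0$. Those values lie in a fixed torus, so a bounded further subdivision completes the partition.

(2) By analyticity, each $\Phi_V$ has maximal rank on an open dense set. Choose $\eta_0$ in the interior of $[1/2,1]\times\Omega$ at which all the given ranks are maximal. For each $V$, choose $m(V)$ point evaluations of components of $\Phi_V$ with independent differentials at $\eta_0$. Complete them by $M-m(V)$ coordinates of $\eta$ to a local diffeomorphism. All these maps are bi-Lipschitz on a small cube $B$ around $\eta_0$.

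Let $\mathcal G_R$ correspond to $\eta\in B\cap R^{-1}\mathbb Z^M$. In a subset as in the statement, there are $O(R^{M-m(V)})$ choices for the added coordinates. Each choice confines $\eta$ to a ball of radius $O(1/R)$, which contains $O(1)$ lattice points. ∎

### 6.2 Proof of Proposition 2.1

Only hedges of norm at most $\rho$ matter. Put $\zeta=\mathcal L_+'(Y)$, which is bounded. Convexity gives
$$\mathcal L(Y-g)\ge\mathcal L(Y)-\zeta g.\tag{6.2}$$

(1) For $s\le s_0$, the hedges are uniformly bounded and Lipschitz, so $\mathcal R_N\to\mathcal R$ uniformly over them. In particular, $\limsup\mathcal V_N\le\mathcal P$. For $s\ge s_0$, use (6.2), the reproducing property and $0\le K_{(s,\omega)}\le K_{(s_0,\omega)}$ to obtain
$$\mathcal R_N(\phi)\ge\mathcal R_N(0)-C\rho\Big(N^{-2}\sum_{i,j,k,l}K_{(s_0,\omega)}(X_k^i,X_l^j)\Big)^{1/2}.$$
The bracket converges, uniformly in $\omega$, to $\sum_{k,l}\mathbb EK_{(s_0,\omega)}(X_k,X_l')$, where $X'$ is an independent copy. The law of $\tilde\psi_\omega(X_k)$ has no atoms, so this limit decreases to zero as $s_0\to\infty$. The convergence is uniform by Dini's theorem. By (H4), near-minimizers therefore have bounded $s$, and the claim follows.

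(2) Let $\Gamma$ map a hedge to its gain in $L^2(P)$, and put $Q=\Gamma\Gamma^*$. This is the integral operator with kernel $\sum_{k,l}G_kG_l'K_\theta(X_k,X_l')$. Define $\tilde Q$ in the same way from the RFF kernel. By polar decomposition, the gains of hedges of norm at most $r$ are exactly the functions $Q^{1/2}g$ with $\|g\|_{L^2}\le r$, and likewise for $\tilde Q$.

On $s\le s_0$, the kernels converge uniformly almost surely (DHM, Proposition 3.1). Since $\|Q^{1/2}-\tilde Q^{1/2}\|\le\|Q-\tilde Q\|^{1/2}$ and $\mathcal L$ is locally Lipschitz, the optimal values converge uniformly there.

For $s\ge s_0$, let
$$\chi(r)=\sup_{|v|\ge r,\ \omega}\Big|\mathbb E\Big[\zeta\sum_kG_ke^{\mathrm iv^\top\tilde\psi_\omega(X_k)}\Big]\Big|,$$
which tends to zero by Lemma 6.2. Then (6.2) gives
$$\mathcal R(\phi_{\theta,\beta})\ge\mathcal R(0)-\rho\Big(\frac2D\sum_j\chi(s_0|w_j|)^2\Big)^{1/2}.$$
For $s_0$ large, the law of large numbers and (H4) make this exceed $\mathcal P$ for all large $D$. ∎

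### 6.3 Proof of Theorem 3.1

We condition on the features.

**Step 1: necessity.** Fix $V$, a Lipschitz function $g$ of $(\xi,\pi_Vu)$, and $\varepsilon>0$. By (6.1), there is $s_0$ such that
$$\log\mathbb Ee^{g(\xi,U_\theta)}\le\log\int e^gd\mu+\varepsilon\qquad\text{for }s\ge s_0.$$
Take cells as in Lemma 6.3(1), with $R=\bar s_N$, on which $g$ varies by at most $\varepsilon$. Select a point with $s\ge s_0$ in each cell that contains one. Markov's inequality, a union bound and the Borel–Cantelli lemma show that, almost surely for large $N$,
$$\sup_{s_0\le s\le\bar s_N,\ \omega}\int g\,d\nu_{N,\theta}\le c\,m(V)+\log\int e^gd\mu+3\varepsilon.$$
This holds simultaneously for all $V$, all rational $\varepsilon$ and a countable dense set of functions $g$. The Donsker–Varadhan formula $H_V(\nu)=\sup_g\{\int g\,d\nu-\log\int e^gd\mu\}$ gives the constraints. The first marginal of $\nu$ is $P$ by the law of large numbers.

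**Step 2: regular laws.** Call $\nu\in\mathcal M_D(c)$ *regular* if:

- $H_V(\nu)<c\,m(V)$ for all $V\ne0$;
- its density $q$ with respect to $\mu$ is a trigonometric polynomial in $u$, with bounded measurable coefficients, and is bounded away from zero.

Regular laws are dense in $\mathcal M_D(c)$. Indeed, by convexity and translation invariance, convolution in $u$ with a Fejér kernel increases no $H_V$. Mixing with $\mu$ then gives positivity and strictness.

Fix a regular $\nu$, and write $H_V=H_V(\nu)$ and $H=H(\nu)$. Let $q_V$ keep only the Fourier terms of $q$ with frequency in $V$. Then
$$q_V=\mathbb E_\mu[q\mid\xi,\pi_Vu],\qquad H_V=\int\log q_V\,d\nu .$$
There are only finitely many distinct functions $q_V$.

Metrize weak convergence by $\mathsf d(\nu,\nu')=\sum_{r\ge1}2^{-r}|\int g_r\,d(\nu-\nu')|$, with Lipschitz functions $|g_r|\le1$. For $\varepsilon>0$, let $\mathcal A_\theta$ be the event
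$$\mathsf d(\nu_{N,\theta},\nu)\le\varepsilon\quad\text{and}\quad\Big|\int\log q_V\,d\nu_{N,\theta}-H_V\Big|\le\varepsilon\ \text{ for all }V.$$
The estimates below hold for large $N$, uniformly over $\theta,\theta'\in[\bar s_N/2,\bar s_N]\times\Omega$.

**Step 3: first moment.** Tilt each path by the density $q(\xi,U_\theta)/z_\theta$, where $z_\theta$ is the normalizing constant. By (6.1), $z_\theta\to1$, and the tilted mean of each test function tends to its $\nu$-integral. By Chebyshev's inequality, $\mathcal A_\theta$ has tilted probability at least $1/2$. Undoing the tilt gives
$$\mathbb P(\mathcal A_\theta)\ge\tfrac12z_\theta^Ne^{-N(H+\varepsilon)}\ge e^{-N(H+2\varepsilon)}.\tag{6.3}$$

**Step 4: pairs.** Choose $J\ge\deg q$ such that each ratio $q/q_V$ is uniformly within $\varepsilon/(2\sup q)$ of its Fejér mean $r_V$ of order $J$. Since $\mathbb E_\mu[q/q_V\mid\xi,\pi_Vu]=1$, the polynomial $r_V$ has constant term $1$ and no other frequency in $V$. Hence $q(\xi,u)r_V(\xi,u')-1$ is a finite sum of terms $g(\xi)e^{\mathrm i(\ell\cdot u+\ell'\cdot u')}$, in each of which
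$$\ell'\notin V,\qquad\text{or}\qquad\ell'=0\text{ and }\ell\ne0.\tag{6.4}$$
Substitute $u=U_\theta$ and $u'=U_{\theta'}$. By Lemma 6.2, there is one $T$, valid for all $V$, such that the sum has expectation at most $\varepsilon/2$ whenever each term has a date with $\|[f_k]\|>T$.

Given $(\theta,\theta')$, call a triple $(k,\ell_k,\ell_k')$ with $|\ell_k|_\infty,|\ell_k'|_\infty\le J$ *resonant* if
$$\big\|\big[w(\ell_k)^\top\psi_\theta(t_k,\cdot)+w(\ell_k')^\top\psi_{\theta'}(t_k,\cdot)\big]\big\|\le T.$$
Let $V_k$ be generated by the vectors $\ell_k'$ in resonant triples at date $k$. This defines a pattern $V=V(\theta,\theta')$, which belongs to a finite list depending only on $J$.

For this $V$, each term in (6.4) is nonresonant at some date. For $\ell'\notin V$ this holds by construction, and for $\ell'=0\ne\ell$ it holds because $s$ is large. Therefore
$$\mathbb E\big[q(\xi,U_\theta)\,(q/q_V)(\xi,U_{\theta'})\big]\le e^\varepsilon.$$
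On $\mathcal A_\theta\cap\mathcal A_{\theta'}$, the product of this integrand over the $N$ paths is at least $e^{N(2H-H_V-3\varepsilon)}$. Markov's inequality yields
$$\mathbb P(\mathcal A_\theta\cap\mathcal A_{\theta'})\le e^{-N(2H-H_V-4\varepsilon)}.\tag{6.5}$$

**Step 5: second moment.** Let $\mathcal G=\mathcal G_{\bar s_N}$ be given by Lemma 6.3(2) for the finite list above. Fix $\theta\in\mathcal G$ and classify the points $\theta'\in\mathcal G$ by their set of resonant triples. The number of classes is bounded. Within a class, $[w(\ell_k')^\top\psi_{\theta'}(t_k,\cdot)]$ varies by at most $2T$ for each generator $\ell_k'$, so $\Phi_V$ has bounded diameter. Hence the fraction of points $\theta'$ with $V(\theta,\theta')=V$ is $O(\bar s_N^{-m(V)})$.

Let $\mathcal N=\sum_{\theta\in\mathcal G}\mathbf 1_{\mathcal A_\theta}$. By (6.3), (6.5) and regularity,
$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le Ce^{8\varepsilon N}\sum_V\bar s_N^{-m(V)}e^{NH_V}\le e^{9\varepsilon N},$$
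where the sum runs over the finite list. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal N>0)\ge e^{-9\varepsilon N}$.

**Step 6: concentration.** Let $\mathsf d_N$ be the minimum of $\mathsf d(\nu_{N,\theta},\nu)$ over $[\bar s_N/2,\bar s_N]\times\Omega$. Changing one path changes $\mathsf d_N$ by at most $2/N$. By McDiarmid's inequality, each one-sided deviation of size $x$ from the mean has probability at most $e^{-Nx^2/2}$.

Since $\mathbb P(\mathsf d_N\le\varepsilon)\ge e^{-9\varepsilon N}$, it follows that $\mathbb E\mathsf d_N\le\varepsilon+\sqrt{18\varepsilon}$ for large $N$. Thus $\mathbb E\mathsf d_N\to0$, and $\mathsf d_N\to0$ almost surely by the Borel–Cantelli lemma. Applying this to a countable dense set of regular laws proves part 2. ∎

### 6.4 Proof of Theorem 3.3

**Step 1: lower bound.** Take $\nu\in\mathcal M_D(\tau D)$ and $\beta\ne0$; the case $\beta=0$ is trivial. Set
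$$a=\sqrt2|\beta|,\qquad h_k=\frac1{\sqrt D|\beta|}\,\mathbb E_\nu\Big[\sum_j\beta_j\cos u_{jk}\,\Big|\,\xi\Big].$$
By Jensen's inequality, the objective of $(a,h)$ is at most that of $(\beta,\nu)$. We check that $h$ is feasible.

The Bessel product formula reads $e^{\Lambda(x)}=\prod_i(1+x^2/j_{0,i}^2)$, where the $j_{0,i}$ are the positive zeros of $J_0$. It shows that $x\mapsto\Lambda(\sqrt x)$ is concave, so
$$\sum_j\Lambda\big(x\sqrt D\beta_j/|\beta|\big)\le D\Lambda(x).$$
For bounded measurable functions $x_k(\xi)$, put
$$g=\sum_{k\in A}\Big(x_k\frac{\sqrt D}{|\beta|}\sum_j\beta_j\cos u_{jk}-D\Lambda(x_k)\Big).$$
Then $\int e^gd\mu\le1$. Let $V$ equal $\mathbb Z^D$ on $A$ and $0$ elsewhere, so that $m(V)\le m_A$. The entropy inequality gives
$$D\sum_{k\in A}\mathbb E[x_kh_k-\Lambda(x_k)]=\int g\,d\nu\le H_V(\nu)\le\tau Dm_A.$$
Maximize pointwise over $|x_k|\le r$ and let $r\to\infty$. Monotone convergence gives feasibility.

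**Step 2: upper bound.** Let $(a,h)$ be optimal, so that $a\le\sqrt2\rho$, and put $\delta=pm/D$. Under $\nu$, let the $u_{jk}$ be independent given $\xi$, with densities $e^{x_k\cos u-\Lambda(x_k)}$, where $\Lambda'(x_k)=(1-\delta)h_k$. Each coordinate at date $k$ has relative entropy $H_k=\mathbb EI((1-\delta)h_k)\le(1-\delta)\mathbb EI(h_k)$.

Let $V\ne0$ have rank $r_k$ at date $k$. Choose $D-r_k$ unit vectors that complete a basis of $V_k$ to a basis of $\mathbb Q^D$. Under $\mu$, the corresponding coordinates of $u$ are independent of $\pi_Vu$. Relative entropy with respect to a product measure is superadditive, so
$$H_V(\nu)\le D\sum_kH_k-\sum_k(D-r_k)H_k=\sum_kr_kH_k.$$
Let $A=\{k:r_k\ge p\}$. For $k\in A$, the vectors $w(\ell)$ with $\ell\in V_k$ span $\mathbb R^p$. Hence $m(V)\ge\max(m_A,1)$, with $m_\emptyset=0$, and
$$H_V(\nu)\le D(1-\delta)\tau m_A+p\tau m=\tau D\big((1-\delta)m_A+\delta\big)\le\tau D\,m(V).$$
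Thus $\nu\in\mathcal M_D(\tau D)$. With $\beta_j=a/\sqrt{2D}$, the position at date $k$ is $aD^{-1}\sum_j\cos u_{jk}$. It is within $a(\delta+D^{-1/2})$ of $ah_k$ in $L^2(\nu)$. Since $\mathcal L$ is locally Lipschitz, the bound follows. ∎

### 6.5 Proof of Theorem 4.1

(1) By Proposition 2.1 and Theorem 3.3, it suffices to show that $\mathcal W$ decreases strictly wherever it is below $\mathcal R(0)$. There an optimal pair has $a>0$. With $\mathcal E=Y-a\sum_kh_kG_k$, optimality in $a$ gives $2\mathbb E[\mathcal E\sum_kh_kG_k]=\lambda a>0$. Hence $\mathcal EG_k\ne0$ with positive probability for some $k$. Also $|h_k|<1$ almost surely, because $I(\pm1)=\infty$.

For small $\varepsilon$ and then small $\delta$, add $\delta\operatorname{sign}(\mathcal EG_k)\mathbf 1_{\{|h_k|\le1-\varepsilon\}}$ to $h_k$. This lowers the loss at an information cost $O(\delta)$, which any larger budget allows.

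(2) We use
$$h^2\le I(h)\le\frac{h^2}{1-h^2}.$$
The left inequality follows from $\Lambda(x)\le x^2/4$. For the right one, the Poisson kernel with parameter $h$ gives $\cos u$ mean $h$ and has relative entropy $-\log(1-h^2)$, which therefore bounds $I(h)$.

Let $\tau=\lambda\kappa/m$ and let $(a,h)$ be feasible, with gain $g$. The Cauchy–Schwarz inequality gives $\mathbb E[g^2/\Sigma]\le a^2\sum_k\mathbb Eh_k^2\le a^2\lambda\kappa$. The objective is therefore at least
$$\mathbb E\Big[(Y-g)^2+\frac{g^2}{2\kappa\Sigma}\Big]\ge\varphi(\kappa),$$
by pointwise minimization over $g$.

Conversely, note that $\Delta_k^2\le\kappa Y^2/2$, and set
$$a_0^2=\frac1{\lambda\kappa}\sum_k\mathbb E\Delta_k^2,\qquad a^2=a_0^2+\frac\kappa2\|Y\|_\infty^2,\qquad h_k=\Delta_k/a.$$
Then $I(h_k)\le\Delta_k^2/a_0^2$, so $h$ is feasible when $\kappa$ is balanced. Its objective is
$$\mathbb E\frac{Y^2}{(1+2\kappa\Sigma)^2}+\mathbb E\frac{2\kappa\Sigma Y^2}{(1+2\kappa\Sigma)^2}+\frac{\lambda\kappa}4\|Y\|_\infty^2=\varphi(\kappa)+\frac{\lambda\kappa}4\|Y\|_\infty^2.$$

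(3) The function $\varphi$ decreases continuously and strictly from $\mathcal R(0)$ to $0$, so $\kappa^\star$ is well defined. Fix $\kappa\ne\kappa^\star$ close to $\kappa^\star$. By part 2, $\mathcal W(\lambda\kappa/m)-\mathcal P\to\varphi(\kappa)-\varphi(\kappa^\star)$ as $\lambda\downarrow0$. The sign of this limit determines on which side of $\tau^\star$ the point $\lambda\kappa/m$ eventually lies. ∎

### 6.6 Proof of Proposition 4.1

Analyticity is clear. Consider the full-measure set of weights for which $\mathbf a_1,\dots,\mathbf a_p$ are linearly independent and $v_1,\dots,v_p$ are linearly independent over $\mathbb Q$. At a fixed date, the hidden unit $y_l=\tanh(v_l^\top z+e_lt_k+e_l')$ is a Möbius function of $e^{2v_l^\top z}$. Exponentials with distinct exponents are linearly independent over the polynomials. Hence the coordinates of $z$ and $y_1,\dots,y_p$ are algebraically independent.

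If $v^\top\tilde\psi_\omega$ equals a constant $C$, then $(v^\top f)^2=C^2|f|^2$ holds as an identity of quadratic forms in $f$. Since $p\ge2$, this forces $v=0$. Condition (H3) is open in $\omega$, so it fails only on a relatively closed null set.

By lower semicontinuity of the rank, it suffices to compute $m_A$ at such weights. Suppose that a direction $(\dot s,\dot\omega)$ lies in the kernel at date $k$. Then $\dot s\tilde\psi+s\dot{\tilde\psi}$ equals a constant vector $v$. Taking the scalar product with the unit vector $\tilde\psi$ gives $\dot s=v^\top\tilde\psi$, so $v=0$ and $\dot s=0$. Thus $\dot f$ is everywhere parallel to $f$.

In the basis $\mathbf a_1,\dots,\mathbf a_p$, we have $f_l=\alpha_l+y_l$ for constants $\alpha_l$, and
$$\dot f_l=(\text{affine in }y)+(\dot v_l^\top z+\dot e_lt_k+\dot e_l')(1-y_l^2).$$
For $l\ne l'$, the relation $\dot f_lf_{l'}=\dot f_{l'}f_l$ is a polynomial identity in $(z,y)$. The coefficient of $y_l^2y_{l'}$ gives
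$$\dot v_l=0,\qquad\dot e_lt_k+\dot e_l'=0.$$
Each $\dot f_l$ is then affine and divisible by $f_l$, so $\dot f$ is a constant multiple of $f$. Conversely, all these directions lie in the kernel.

The kernel therefore has dimension $p+1$ for one date and $1$ for two or more dates. Since $M=1+p(d+1)+p(p+1)$, the formulas follow. ∎
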